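\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\title{Two Neighbors Suffice: Layer-wise Label Propagation\\ without Error Accumulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CoreSPECT framework clusters the dense cores of a dataset and then passes the labels outward, one density layer at a time, along a directed nearest neighbor graph. Its authors ask how far this propagation can be improved. We study this question for smooth densities in $\R^d$ whose clusters, the basins of the modes, touch without any margin.

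We prove that errors do not accumulate once each point averages the membership vectors of \emph{two} inner neighbors. For $d\ge3$, under a mild condition on the saddles and away from junctions of codimension two, propagation through about $n^{1/d}$ layers mislabels an $\tilde O(n^{-1/d})$ fraction of the points. This is optimal up to logarithms. No rule that labels a point from its neighbor list does better, \emph{even if it knows the true labels of all inner layers}. With one neighbor, the error on the same layers is $\tilde\Theta(n^{-1/(2d)})$ for curved boundaries, and the best choice of layers only brings it to $\tilde\Theta(n^{-2/(3d+1)})$. Two neighbors beat this rate polynomially in every dimension $d\ge2$, with no condition on the saddles.
\end{abstract}

\section{Introduction}

Many density-based clustering algorithms let a point inherit its label from denser points nearby. Quick Shift~\cite{VS} and Density Peak Clustering~\cite{RL} copy the label of one denser neighbor. CoreSPECT, due to Mukherjee, Bae and Zhang~\cite{MBZ}, divides the data into density layers and lets each point average the membership vectors of $t$ neighbors in the inner layers. These methods are fast because they make one pass over a graph of bounded degree.

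The risk is that a peripheral label has been handed down many times. Existing guarantees mostly avoid this difficulty. Results on Quick Shift concern the modes, the cluster tree, and regions protected by a density valley~\cite{J,JJK}. Results on entire basins use neighborhoods with a growing number of points, or evaluate a density gradient~\cite{AQ22,ACQ,ZC}. The clustering theorem of~\cite{MBZ} assumes a margin between clusters in every layer. It is proved for $t=1$, and its error bound is multiplied by a constant at each layer. In the related setting of gradual self-training, the bounds grow exponentially~\cite{KML} or linearly~\cite{WLZ} with the number of stages.

The main open problem of~\cite{MBZ} is to find the limit of such propagation. We show that for rules based on neighbor lists, the limit is the error of a \emph{single} step from correct labels, and that plain averaging attains it.

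\subsection{Contributions}

\begin{enumerate}[wide]
\item {\bf Propagation without error accumulation.} We bound the error of layer-wise expansion for every fixed $t\ge2$ (Theorem~\ref{thm:main}). For $d\ge3$ and saddles that are not too flat, the bound reaches $\tilde O(n^{-1/d})$, the spacing of the sample. This remains true when the layers are estimated from data (Corollary~\ref{cor}).

\item {\bf A matching limit.} Every rule that sees a point only through its neighbor list has error $\Omega(n^{-1/d})$, whatever it knows about the inner layers (Theorem~\ref{thm:limit}).

\item {\bf One neighbor is not enough.} We determine the error for $t=1$ up to logarithms, as a function of the number of layers (Theorem~\ref{thm:one}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Rule & About $n^{1/d}$ layers & Best number of layers\\
\midrule
One neighbor & $n^{-1/(2d)}$ & $n^{-2/(3d+1)}$\\
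Average of $t\ge2$ neighbors & $n^{-1/d}$ & $n^{-1/d}$\\
Any list rule, given true inner labels & at least $n^{-1/d}$ & at least $n^{-1/d}$\\
\bottomrule
\end{tabular}
\caption{Error up to logarithms, for curved boundaries, $d\ge3$ and saddle ratio $\rho\ge1/(d+1)$.}
\end{table}

The reason for the gap is as follows. A membership vector is the exit law of a random walk that climbs the layers. Over $\ell$ layers the walk drifts sideways by about $\sqrt\ell$ sample spacings. For $t=1$ this drift is the error. For $t\ge2$ it only blurs the membership profile, and the decision boundary is the \emph{midpoint} of that profile. The midpoint fluctuates according to how often two walks on the same data meet. Their sideways motion has dimension $d-1$, so for $d\ge3$ they meet only polylogarithmically often.

The link between fluctuations and meetings is known for the random average process~\cite{FF} and for lattice walks in space-time random environments~\cite{RS}. The convergence of successive projections onto level sets to the gradient flow is due to Arias-Castro and Qiao~\cite{AQ21}. We also use the variance clock of martingale central limit theory~\cite{B}. What is new is to locate the midpoint to within the sample spacing, for walks on a curved nearest neighbor graph that must pass a saddle before their label is decided.

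\section{Model formulation and layer-wise expansion}
\label{sec:model}

Fix $d\ge2$ and write $L=\log n$. The data $X$ form a Poisson process of intensity $nf$. Equivalently, they are a Poisson$(n)$ number of independent draws from $f$.

\begin{enumerate}[wide]
\item {\it Smooth density.} The density $f$ has six bounded continuous derivatives and tends to zero at infinity. Its critical points in $\{f>0\}$ are nondegenerate.

\item {\it Clusters are basins.} The true cluster of a point is the mode to which the flow $\dot x=\nabla f(x)$ carries it~\cite{C}.

\item {\it Boundaries lead to passes.} A \emph{pass} is a critical point with exactly one positive Hessian eigenvalue $\lambda$, whose two outgoing flow lines end at modes. We measure error on a compact set $K\subset\{f>0\}$ from which every flow line ends at a mode or a pass:
\[
\Err=\tfrac1n\,\E\,\#\{z\in X\cap K:\ z\text{ is mislabeled}\}.
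\]
\end{enumerate}

For a Morse--Smale density, the last condition only asks $K$ to avoid a set of codimension at least two. At a pass, let $\mu$ be the largest modulus of a negative eigenvalue. The \emph{saddle ratio} $\rho$ is the minimum of $\lambda/\mu$ over the passes reached from $K$. For example, the equal mixture of $N(\pm ae_1,I)$ with $a>1$ allows every compact $K$, and its pass has ratio $a^2-1$.

\subsection{The expansion procedure}

\subsubsection{Step 1: Layers and cores}

Fix $c_h>0$ and choose a layer height $h$ with
\begin{equation}\label{eq:h}
h_{\min}:=(L^{3d+3}/n)^{1/d}\le h\le n^{-c_h}.
\end{equation}
The layers come from a $C^2$ score $g$, independent of $X$, that satisfies
\begin{equation}\label{eq:g}
\|g-f\|_\infty\le h,\qquad \|\nabla g-\nabla f\|_\infty\le h,\qquad \|\nabla^2g\|_\infty\le M
\end{equation}
for a constant $M$. A point $z$ belongs to layer $\lfloor g(z)/h\rfloor$. Thus there are $\ell\asymp1/h$ layers, and higher layers are further in.

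The \emph{core} is a set, independent of $X$, that contains balls of a fixed radius around the modes of height at least $\min_Kf$. It lies in a fixed compact subset of the union of the basins. Its points are assumed to be clustered correctly.

\subsubsection{Step 2: The core directed nearest neighbor graph}

Following~\cite{MBZ}, we join each non-core point $z$ to its $t$ nearest data points $z_{(1)},\dots,z_{(t)}$ in strictly higher layers, listed by distance. A point with fewer than $t$ candidates is labeled arbitrarily.

\subsubsection{Step 3: Expanding the labels}

Fix positive weights $p_1,\dots,p_t$ with sum one, such as $p_i=1/t$. For a core point, $\hat C(z)$ is the indicator vector of its cluster. Working outward, set
\[
\hat C(z)=\sum_{i=1}^tp_i\,\hat C(z_{(i)}),
\]
and label $z$ by the largest coordinate of $\hat C(z)$, with a fixed rule for ties. This is the expansion step of~\cite{MBZ} with indicator memberships and rank weights. It uses only the graph, and takes $O(nkt)$ time for $k$ clusters.

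A point can move sideways by about
\[
\eps=(h/n)^{1/(d+1)}
\]
before its neighbor list changes. Note that $n^{-1/d}\le\eps\le h$.

\begin{theorem}[Two neighbors suffice]\label{thm:main}
For every fixed $t\ge2$ there is a constant $C$ such that, for all large $n$,
\[
\Err\le L^C\big(h+\eps h^{-\theta}\big),\qquad
\theta=\begin{cases}\frac14,&d=2,\\[2pt] \frac12\big(\frac1{d+1}-\rho\big)_+,&d\ge3.\end{cases}
\]
In particular, $h=h_{\min}$ gives $\Err=\tilde O(n^{-(1-\theta)/d})$. This is $\tilde O(n^{-1/d})$ if $d\ge3$ and $\rho\ge1/(d+1)$.
\end{theorem}

The proof occupies Appendices~\ref{app:walk}--\ref{app:main}.

\subsection{Combining the expansion with a density estimate}

Split the data by fair coin flips. From one half, build a kernel density estimate $g$ with a smooth compactly supported kernel of order six and bandwidth $(L/n)^{1/(d+12)}$. Fix a positive regular value of $f$ below $\min_Kf$. As cores, take balls of a sufficiently small fixed radius around the local maxima of $g$ above that value, with one label per ball. Run the expansion on the other half. Then exchange the halves, identifying overlapping cores.

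\begin{corollary}\label{cor}
If $d\ge3$, $\rho\ge1/(d+1)$ and $t\ge2$, this procedure with the smallest height allowed by \eqref{eq:h} has $\Err=\tilde O(n^{-1/d})$.
\end{corollary}

The proof is in Appendix~\ref{app:main}.

\section{Comparison with other propagation rules}

\subsection{The limit of propagation on the graph}

A \emph{list rule} labels a non-core point by an arbitrary function of its layer, its ordered neighbor list, all the data in higher layers, the core, and the functions $f$ and $g$. Such a rule knows the true label of every inner point. The expansion above is a list rule, and so is majority voting among the neighbors.

\begin{theorem}[Resolution limit]\label{thm:limit}
Suppose that the interior of $K$ meets the boundary between two clusters. For every fixed $t$ there is $c>0$ such that, for all large $n$, every list rule has $\Err\ge c\eps\ge cn^{-1/d}$.
\end{theorem}

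\subsection{Propagation with one neighbor}

\begin{theorem}[One neighbor accumulates error]\label{thm:one}
For $t=1$ and all large $n$ we have $\Err\le L^C(h+\eps h^{-1/2})$. Suppose also that $g=f$, and that at some interior point of $K$ the boundary between two clusters has nonzero normal curvature in the direction $\nabla f\neq0$. Then
\[
\Err\ge c\,(h+\eps h^{-1/2})\ge c\,n^{-2/(3d+1)}.
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}. We have $(1-\theta)/d>2/(3d+1)$ for all $d\ge2$ and $\rho>0$. So on a curved boundary, a second neighbor always gains a power of $n$ over any tuning of the layers in the range \eqref{eq:h}.

\section{Conclusion}

Keeping soft membership vectors until the end changes the rate of layer-wise propagation. Under the conditions of Corollary~\ref{cor}, a label that has crossed polynomially many layers is, up to logarithms, as reliable as one read from correctly labeled neighbors. Any polynomial improvement must use more about a point than its neighbor list. Appendix~\ref{app:limits} describes what the analysis leaves open.

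\appendix

\section{Complete Proofs}

Constants do not depend on $n$, $h$, $g$ or the starting point, and $C$ may change from line to line. We write $\lesssim$ and $\asymp$ for comparisons up to constants. A quantity is \emph{negligible} if it is smaller than every power of $1/n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Put $\kappa=2/(d+1)$. Let $\cN$ be a standard normal variable, with distribution function $\Phi$.

\subsection{The climbing walk}\label{app:walk}

From any $z\in\R^d$, let a walk $Z_0=z,Z_1,\dots$ move to its $i$-th neighbor with probability $p_i$, until it enters the core. Write $\E^X$ for expectation over the walk with the data fixed. Then $\hat C(z)$ is the law, given $X$, of the label at which the walk stops. The Mecke formula gives
\begin{equation}\label{eq:mecke}
\Err=\int_Kf(z)\Pr(z\text{ is mislabeled})\,dz.
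\end{equation}
It also shows that a failure probability that is uniformly negligible for fixed starts remains negligible when summed over all data points. We may therefore restart w.o.p.\ statements at random times.

Walks from $K$ stay in the compact set $\{f\ge\frac12\min_Kf\}$. W.o.p.,
\begin{equation}\label{eq:net}
\text{every convex subset of this set with volume at least $L^2/n$ contains $t$ data points.}
\end{equation}
Indeed, each such subset contains a simplex of comparable volume with vertices in $n^{-2}\mathbb Z^d$, and there are $n^{O(1)}$ such simplices.

Put $\nu=\nabla g/|\nabla g|$. At a point $z$ define
\[
G=|\nabla g(z)|,\qquad H=h/G,\qquad \tau=h/G^2,\qquad w=(H/n)^{1/(d+1)}.
\]
Here $H$ is the thickness of a layer, $\tau$ is the flow time needed to cross it, and $w$ is the sideways size of a step. By \eqref{eq:h},
\begin{equation}\label{eq:scales}
H^2=\tau h,\qquad h\lesssim H\lesssim\tau,\qquad w\lesssim L^{-3}H.
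\end{equation}
Call $z$ \emph{regular} if $\tau$ is below a sufficiently small constant.

The union of the layers above $z$ is $U=\{g\ge g(z)+\gamma h\}$ for some $\gamma=\gamma(z)\in(0,1]$. Call $z$ \emph{fresh} if $\gamma\ge1/2$. Let $y=y(z)$ be a nearest point of $U$ to $z$. For regular $z$,
\[
y=z+\delta\nu(y),\qquad \delta=\gamma H(1+O(\tau)).
\]
Write points as $x=y+\xi+b\nu(y)$ with $\xi\perp\nu(y)$, and put
\[
e(x)=|x-z|^2-\delta^2=|x-y|^2+2\delta b.
\]
The \emph{cap} of $z$ is $\{x\in U:e(x)\le L^2w^2/4\}$. The \emph{flat cap} is defined in the same way with $\{b\ge0\}$ in place of $U$.

\begin{lemma}[One step]\label{lem:step}
Let $z$ be regular. Then $|x-y|^2\le4e(x)$ on $U$. The cap lies in the ball $B(y,Lw)$, consists of fresh points of the next layer, and contains a convex set of volume at least $L^2/n$. If $z$ is fresh, the data in the cap are within total variation distance $O(L^C\tau)$ of a Poisson process of intensity $nf(z)$ on the flat cap.
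\end{lemma}

\begin{proof}
Taylor's formula gives
\[
\big|g(x)-g(y)-|\nabla g(y)|\,b\big|\le M|x-y|^2/2.
\]
On $U$ we therefore have $2\delta b\ge-C\tau|x-y|^2$, which proves the first claim and the inclusion in the ball. On that ball, $|g-g(y)|\lesssim GLw\lesssim hL^{-2}$, so the cap is fresh and lies in the next layer. For small $c$, the cap contains the cylinder
\[
|\xi|\le cLw,\qquad cL^2w^2/H\le b\le2cL^2w^2/H,
\]
whose volume is $\asymp L^{d+1}/n$.

The two caps differ only where $|\xi|\le Lw$ and $|b|\lesssim L^2w^2/G$. This set has volume $O(L^{d+1}\tau/n)$. If $z$ is fresh, both caps have volume $O(L^{d+1}/n)$, and $f=f(z)(1+O(\tau))$ on them. The last claim follows.
\end{proof}

If the cap of a regular point holds fewer than $t$ data points, we let the walk jump to $y$ instead. By \eqref{eq:net}, this change has a negligible effect. Now a step from a regular point climbs exactly one layer and depends only on the data in the cap. Successive steps thus use independent data.

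\paragraph{The flat step.}
Take a Poisson process of intensity $s\gtrsim L^{3d+3}$ on $\{b\ge0\}$, and choose the $i$-th nearest point to $(\xi,b)=(0,-1)$ with probability $p_i$. Let $\omega$ be the volume of the part of the half-space that is nearer than the chosen point. Then $s\omega$ has a fixed mixture of Gamma laws. Given $\omega\le1$, the point is uniform on a spherical cap of width $\asymp\omega^{1/(d+1)}$.

Let $Q_s$ be the law of the point conditioned on $s\omega\le L^2$, which holds w.o.p. Under $Q_s$ the vector $\xi$ is isotropic, and
\begin{equation}\label{eq:flat}
|(\xi,b)|\le Ls^{-\kappa/2},\qquad \psi(s):=\E\xi_1^2\asymp s^{-\kappa},\qquad \|Q_s-Q_{s'}\|_{TV}\lesssim|\log(s/s')|.
\end{equation}
The last bound holds because $s$ acts only by rescaling $\omega$.

Put $s(z)=nf(z)H^d$. By Lemma~\ref{lem:step} and scaling by $\delta$, a step from a fresh regular point satisfies
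\begin{equation}\label{eq:moments}
\E\xi=O(L^C\tau w),\qquad \operatorname{Cov}\xi=v(z)I+O(L^C\tau w^2),
\end{equation}
where $v(z)=H^2\gamma^2\psi(s(z)\gamma^d)\asymp w^2$ and $I$ is the identity on $\nu(y)^\perp$. If $t\ge2$ and $\tau\le L^{-C}$, then also
\begin{equation}\label{eq:split}
\E|\xi-\E^X\xi|^2\gtrsim w^2.
\end{equation}
Indeed, in the flat process the first two neighbors have independent symmetric sideways positions given their distances. Two independent choices pick these two points with probability $2p_1p_2$. Inequality \eqref{eq:split} is the only use of $t\ge2$ in the proof.

The variance $v$ depends on how far the previous step overshot its level. The next lemma averages out this dependence.

\begin{lemma}[Mean variance]\label{lem:var}
Let $m=\lceil L^2\rceil$. There is a function $\bar\psi(s)\asymp s^{-\kappa}$ such that $\log\bar\psi$ is $L^C$-Lipschitz in $\log s$ and the following holds. If $z$ is fresh and $\tau\le L^{-3}$, then the walk, run without stopping at the core, satisfies
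\[
\E\,v(Z_m)=\tau\,a(z)\,(1+O(L^C\tau)),\qquad a(z):=h\,\bar\psi\big(nf(z)h^d|\nabla f(z)|^{-d}\big).
\]
\end{lemma}

\begin{proof}
For fixed $s$, consider the chain $\gamma'=1-\gamma b$ on $[1/2,1]$, where $b$ is drawn from $Q_{s\gamma^d}$. Start it at $\gamma_0=1$ and set $\bar\psi(s)=\E\,\gamma_m^2\psi(s\gamma_m^d)$. By \eqref{eq:flat} we have $b\lesssim L^{-2}$, and two such chains can be coupled so that
\[
\E|\gamma'-\tilde\gamma'|\lesssim L^{-2}\big(|\gamma-\tilde\gamma|+|\log(s/\tilde s)|\big).
\]
Also by \eqref{eq:flat}, $\gamma^2\psi(s\gamma^d)$ is locally Lipschitz in $(\gamma,\log s)$ with constant $O(L^2s^{-\kappa})$. This proves the claims about $\bar\psi$.

During $m$ steps of the walk, $H$ and $s$ change by factors $1+O(m\tau)$. By Lemma~\ref{lem:step}, each transition of $\gamma(Z_j)$ can be coupled to the chain with parameter $s(z)$ with mean error $O(L^C\tau)$. The contraction above gives $\E|\gamma(Z_m)-\gamma_m|\lesssim L^C\tau+2^{-m}$. Hence $\E v(Z_m)=H^2\bar\psi(s(z))(1+O(L^C\tau))$. Finally, $H^2=\tau h$ and $|\nabla f(z)|=G(1+O(\tau))$.
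\end{proof}

\paragraph{Following the flow.}
We track the feet $Y_j=y(Z_j)$, which lie exactly on successive levels of $g$. We have
\[
Y_{j+1}-Y_j=\xi_j+b_j\nu(Y_j)+\delta_{j+1}\nu(Y_{j+1}).
\]
Expanding $g(Y_{j+1})-g(Y_j)=h$ gives $b_j+\delta_{j+1}=H(1+O(\tau))$. With the scales evaluated at $Y_j$, it follows that
\begin{equation}\label{eq:euler}
Y_{j+1}=Y_j+\tau\nabla g(Y_j)+\xi_j+O(\tau H).
\end{equation}
By \eqref{eq:moments} and the inequalities of Azuma and Gronwall, the walk w.o.p.\ stays within $o(1)$ of its flow line while that line is bounded away from the critical points. In particular, a walk from a fixed compact subset of a basin stops in the correct core w.o.p.

\subsection{The walk near a boundary}

By compactness, it remains to treat a small neighborhood of a point that flows to a pass. Put the pass at the origin. Let $\Sigma$ be a compact forward-invariant disc in its stable manifold, with the given point and the origin in its interior. Let $\phi$ be the signed distance to $\Sigma$ and $\pi$ the projection onto $\Sigma$. We work in the tube $|\phi|\le2c_0$, for a small constant $c_0$.

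Since $\nabla f$ is tangent to $\Sigma$, on the tube we have
\begin{equation}\label{eq:tube}
\nabla f\cdot\nabla\phi=\Lambda\phi,\qquad |\nabla f(z)|\asymp|z|,\qquad f(z)=f(\pi z)+O(\phi^2),\qquad f(0)-f(\pi z)\asymp|\pi z|^2.
\end{equation}
Here $\Lambda$ is Lipschitz and $\Lambda(0)=\lambda$. Each side of the tube lies in the basin of the mode at the end of the corresponding outgoing flow line.

W.o.p.\ the walk does not leave through the rim of the tube. It first follows the flow to a small neighborhood of $0$. After that, \eqref{eq:tube} and the increase of $g$ keep it away from the rim. Its steps have length $O(\sqrt h)$, also near the pass, as shown in Lemma~\ref{lem:escape} below. So it reaches $\{c_0\le|\phi|\le2c_0\}$, and from there it goes to the core on that side w.o.p. We may assume that the two sides belong to different clusters, since otherwise the error is negligible.

Expand $\phi(Z_{j+1})$ about $Y_j$ and about $Y_{j+1}$. With $\phi_j=\phi(Y_j)$, this gives
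\begin{equation}\label{eq:second}
\begin{split}
\phi_{j+1}-\phi_j={}&\nabla\phi(Y_j)\cdot\xi_j+b_j(\nabla\phi\cdot\nu)(Y_j)+\delta_{j+1}(\nabla\phi\cdot\nu)(Y_{j+1})\\
&-\tfrac12\delta_{j+1}^2\nabla^2\phi(\nu,\nu)(Y_{j+1})+O(L^2w^2+H^3).
\end{split}
\end{equation}
Now $\nabla\phi\cdot\nu=(\Lambda\phi+O(h))/|\nabla g|$. Using \eqref{eq:scales} and \eqref{eq:moments}, we get for fresh regular $Z_j$
\begin{equation}\label{eq:phi}
\phi_{j+1}=(1+\tau\Lambda(Y_j))\phi_j+\eta_j+O\big(\tau^2|\phi_j|+\tau h+L^C\tau w\big).
\end{equation}
Here $\eta_j$ is $\nabla\phi(Y_j)\cdot\xi_j$ minus its conditional mean, so it is a martingale difference of size $O(Lw)$. A first step from a point that is not fresh adds an error $O(Lw)$.

At distance $r\gtrsim\sqrt h$ from the pass, regular points have $\tau\asymp h/r^2$ and $w\asymp\eps r^{-\kappa/2}$. The walk makes $O(r^2/h)$ steps within distance $r$, because $|g-g(0)|\lesssim r^2$ there. The sideways spread gathered at this scale is therefore
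\[
\sigma(r)=\eps h^{-1/2}r^{1-\kappa/2}.
\]

\begin{lemma}[Escape]\label{lem:escape}
For every $t\ge1$ there is a constant $B$ with the following property. Let $r_0=\max(|z|,\sqrt h)$. If $|\phi(z)|\ge L^B(\sigma(r_0)+h)$, then the walk from $z$ leaves the tube on the opposite side with negligible probability.
\end{lemma}

\begin{proof}
Assume $\phi(z)>0$, and let $C_1$ be a large constant.

\emph{Outside the ball $B(0,C_1\sqrt h)$.} Follow the walk until it enters this ball or leaves the tube. Summing over dyadic scales gives
\[
\sum_j\tau_j\lesssim L,\qquad \sum_j\tau_j|Y_j|\lesssim1,\qquad \sum_j\tau_j^2\lesssim C_1^{-2}.
\]
Put $\Pi_j=\prod_{i<j}(1+\tau_i\Lambda(Y_i))$. Since $\Lambda(Y_i)\ge-C|Y_i|$, we have $\Pi_j\gtrsim1$.

Stop if $\phi_j/\Pi_j$ leaves $[\phi_0/2,2\phi_0]$. Since $g$ increases, \eqref{eq:tube} gives $|Y_j|\lesssim r_0+\phi_j\lesssim r_0\Pi_j$ before this time. Hence
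\[
\sum_j\frac{w_j^2}{\Pi_j^2}\lesssim\sum_{r\text{ dyadic}}\sigma(r)^2\min(1,r_0/r)^2\lesssim\sigma(r_0)^2.
\]
Divide \eqref{eq:phi} by $\Pi_{j+1}$ and sum. The martingale part is $O(L^2\sigma(r_0))$ w.o.p., by Azuma's inequality with predictable bounds. The terms $\tau^2|\phi_j|$ contribute at most $\phi_0/10$. The other errors total at most $L^C(h+\sigma(r_0))$, since $w_j\lesssim\sigma(\sqrt h)$. For large $B$ the stop is therefore not triggered, and $\phi\gtrsim\phi(z)$ throughout. We choose $B$ so that this holds even with $B-1$ in the hypothesis.

\emph{Crossing the pass.} Assume \eqref{eq:net}, and let the first coordinate axis point along $\nabla\phi(0)$. Within distance $O(\sqrt h)$ of the origin,
\[
\phi(x)=x_1+O(h),\qquad \partial_1g(x)=\lambda x_1+O(h).
\]
Let $z'$ be a point there. Moving from $z'$ by $C\sqrt h$ along the first axis, away from $\{x_1=0\}$, leads to a ball of radius $\asymp\sqrt h$ in higher layers. So all neighbors of $z'$ are within distance $O(\sqrt h)$.

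Put $q=L(\sigma(\sqrt h)+h)\le\sqrt h$, and suppose that $z'_1\ge q$. We claim that every neighbor $x$ of $z'$ has $x_1>z_1'-q$. If not, obtain $x^*$ from $x$ by changing its first coordinate to $\max(z_1',|x_1|)+q/10$. Then
\[
|x^*-z'|^2\le|x-z'|^2-q^2/2,\qquad g(x^*)-g(x)=(x_1^*-x_1)\big(\tfrac\lambda2(x_1^*+x_1)+O(h)\big)\gtrsim q^2.
\]
For small $c$, consider the points $x^*+u$ with
\[
|u|\le cq,\qquad |\nabla g(x^*)\cdot u|\le cq^2,\qquad (x^*-z')\cdot u\le0.
\]
They have a higher score than $x$ and are strictly nearer to $z'$. The first two constraints define a centrally symmetric set, and the third keeps at least half of it. So these points form a convex set of volume $\gtrsim q^{d+1}/\sqrt h\ge L^{d+1}/n$. By \eqref{eq:net} it contains $t$ data points, which contradicts that $x$ is a neighbor.

A bounded number of steps after entering $B(0,C_1\sqrt h)$, the walk has a higher score than every point of that ball, and cannot return to it. By the claim, these steps lower $\phi$ by only $O(q)$. The first part now applies again, with $r_0\asymp\sqrt h$.
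\end{proof}

\subsection{Self-averaging over one block of layers}

For $x\in\Sigma$, let $x(u)$ be the flow line from $x$. Define
\[
A(u)=\exp\Big(-\int_0^u\Lambda(x(u'))\,du'\Big),\qquad S(x)^2=\int_0^\infty A(u)^2a(x(u))\,du.
\]
Lemma~\ref{lem:var} gives $a(x)\asymp\sigma(|x|)^2$, with local Lipschitz constant at most $L^C\sigma(|x|)^2/|x|$. Both bounds increase with $|x|$, since $\kappa<1$. The flow on $\Sigma$ and its derivative contract exponentially. So $A(u)\asymp e^{-\lambda u}$, and $\log A(u)$ is Lipschitz in $x$ uniformly in $u$. Consequently
\begin{equation}\label{eq:S}
S(x)\asymp\sigma(|x|),\qquad \log S\text{ is locally Lipschitz with constant }L^C/|x|.
\end{equation}
Put $R(z)=\phi(z)/S(\pi z)$. We will show that $\Phi(R(z))$ approximates the membership of $z$ in the cluster on the positive side.

\begin{definition}
Let $z$ lie $N$ layers below the pass, and put $r=\sqrt{Nh}$. We call $z$ \emph{active} if it is fresh and
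\[
|\phi(z)|\le L^{B+1}\sigma(r),\qquad N\ge L^{B'},\qquad \sigma(r)\ge L^{B'}h.
\]
The \emph{block} from $z$ consists of the next $J=\lfloor N/2\rfloor$ steps.
\end{definition}

The constant $B'$ is chosen last and is large. The exponents $C$ in this subsection do not depend on it.

Fix an active $z$ and write $\sigma=\sigma(r)$. Let $x(u)$ be the flow line from $x_0=\pi Y_0$. Let $x_j=x(u_j)$ be its point with $g(x_j)=g(x_0)+jh$. By \eqref{eq:tube}, within distance $o(r)$ of this line up to time $u_J$ we have
\[
G\asymp r,\qquad \tau\asymp1/N,\qquad H\asymp r/N,\qquad w\asymp\sigma/\sqrt N.
\]
In particular $u_J\lesssim1$.

Let $y_j$ solve $y_{j+1}=y_j+\tau(y_j)\nabla g(y_j)$ with $y_0=Y_0$. The field $\tau\nabla g$ is $O(1/N)$-Lipschitz here, and the $x_j$ solve the same recursion with errors $O(\tau H)$. By \eqref{eq:euler} and the inequalities of Azuma and Gronwall, w.o.p.\ $|Y_j-y_j|\lesssim L^2w\sqrt N+L^CH$. Also $|y_j-x_j|\lesssim|\phi_0|+H$. Thus, by \eqref{eq:scales}, w.o.p.\ for all $j\le J$,
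\begin{equation}\label{eq:shadow}
|Y_j-y_j|\le r/\sqrt N,\qquad |y_j-x_j|\le L^Cr/\sqrt N.
\end{equation}

Now run two walks from $z$ on the same data, with independent choices. We say that they \emph{meet} at time $j$ if both have satisfied \eqref{eq:shadow} so far and their caps intersect. Put $\beta=1/2$ for $d\ge3$ and $\beta=1/4$ for $d=2$.

\begin{lemma}[Two walks rarely meet]\label{lem:meet}
If $t\ge2$, the expected number of meetings in the block is at most $L^CN^{1-2\beta}$.
\end{lemma}

\begin{proof}
Mark the second walk by a tilde, and stop when either walk violates \eqref{eq:shadow}. Let $D_j=Y_j-\tilde Y_j$, and let $P$ be the projection onto $\nu(Y_j)^\perp$.

\emph{A recursion for $|D_j|$.} The two feet lie on the same level, so $|D_j\cdot\nu(Y_j)|\lesssim|D_j|^2/r\lesssim|D_j|/\sqrt N$. The same holds at time $j+1$, and $\nu$ turns by $O(1/N)$ in one step. Hence $|PD_i|=|D_i|(1+O(1/N))$ for $i=j,j+1$.

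The distance to a set is $1$-Lipschitz, so $|\delta_{j+1}-\tilde\delta_{j+1}|\lesssim|D_j|+Lw$. As $\nu$ is $O(1/r)$-Lipschitz,
\[
\big|P\big(\delta_{j+1}\nu(Y_{j+1})-\tilde\delta_{j+1}\nu(\tilde Y_{j+1})\big)\big|\lesssim(|D_j|+|D_{j+1}|+Lw)/N.
\]
Let $T$ be a rotation that takes $\nu(\tilde Y_j)$ to $\nu(Y_j)$, with $\|T-I\|\lesssim|D_j|/r$. Since $Lw/r\lesssim1/N$, we have $P(\tilde Z_{j+1}-\tilde Y_j)=T\tilde\xi_j+O(|D_j|/N)$.

Let $\zeta$ be $\xi_j-T\tilde\xi_j$ minus its conditional mean. These estimates and \eqref{eq:moments} give
\begin{equation}\label{eq:D}
|D_{j+1}|=|PD_j+\zeta|+O\big((|D_j|+L^Cw)/N\big).
\end{equation}
Condition on the past of both walks. Then $\zeta$ is centered and $|\zeta|\lesssim Lw$. The two choices are independent given the data, so \eqref{eq:split} gives $\E|\zeta|^2\gtrsim w^2$. If the caps are disjoint, the two steps are independent. In that case $\operatorname{Cov}\zeta$ is a multiple of the identity, up to $O(L^Cw^2/N)$.

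\emph{A Lyapunov function.} On $\R^{d-1}$ put
\[
\bar w=L^2w,\qquad q(x)=\sqrt{\bar w^2+|x|^2},\qquad
\cV=\begin{cases}\log(1+q/\bar w),&d\ge3,\\ q/\bar w,&d=2.\end{cases}
\]
Direct differentiation gives $\Delta\cV\ge\bar w/q^3$, with equality for $d=2,3$. It also gives $\|\nabla^2\cV\|\lesssim q^{-2}$ and $\|\nabla^3\cV\|\lesssim q^{-3}$. Moreover $\nabla^2\cV\succeq c\bar w^{-2}I$ where $|x|\lesssim Lw$.

Expand $\E\cV(PD_j+\zeta)$ to second order. The remainder is $O(Lw\,\E|\zeta|^2/q^3)$, and $Lw=o(\bar w)$. If the caps are disjoint, the bound on $\Delta\cV$ shows that the expected increment is at least $-L^C/N$. At a meeting we have $|D_j|\lesssim Lw$, and the Hessian bound shows that the expected increment is at least $cL^{-4}$.

For $d\ge3$ we have $|\nabla\cV|\le1/q$. So the errors in \eqref{eq:D}, and the replacement of $|PD_j|$ by $|D_j|$, change $\cV$ by at most $L^C/N$ per step. Also $0\le\cV\lesssim L$. Summing over $j$ proves the claim.

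For $d=2$, squaring \eqref{eq:D} gives $\E|D_{j+1}|^2\le(1+C/N)\E|D_j|^2+L^Cw^2$. Hence $\E|D_j|\le L^Cw\sqrt N$. The final value of $\cV$ and the sum of the errors then both have mean at most $L^C\sqrt N$.
\end{proof}

Write $A_j=A(u_j)$, $S_*=A_JS(x_J)$ and $\alpha=S(x_0)/S_*$. The definition of $S$ gives
\begin{equation}\label{eq:clock}
S(x_0)^2-S_*^2=\int_0^{u_J}A(u)^2a(x(u))\,du,\qquad 1\le\alpha\lesssim1.
\end{equation}

\begin{lemma}[One block]\label{lem:block}
Let $t\ge2$, let $z$ be active, and let $\Theta$ be a function that is bounded by a constant together with its first four derivatives. Then
\[
\E\Big|\,\E^X\Theta(R(Z_J))-\E\,\Theta\big(\alpha R(z)+\sqrt{\alpha^2-1}\,\cN\big)\Big|\le L^C\big(N^{-\beta}+h/\sigma\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} By \eqref{eq:phi} and the inequalities of Azuma and Gronwall, w.o.p.\ $|\phi_j|\le L^C\sigma$ throughout the block. By \eqref{eq:shadow},
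\[
1+\tau(Y_j)\Lambda(Y_j)=A_j/A_{j+1}+O(L^CN^{-3/2}).
\]
Put $M_j=\phi_0+\sum_{i<j}A_{i+1}\eta_i$. Multiplying \eqref{eq:phi} by $A_{j+1}$ and summing gives $A_J\phi_J=M_J+O(L^Cw+h)$. By \eqref{eq:S} and \eqref{eq:shadow}, w.o.p.
\begin{equation}\label{eq:lin}
|R(Z_J)-M_J/S_*|+|\alpha R(z)-M_0/S_*|\le L^C(N^{-1/2}+h/\sigma).
\end{equation}

\emph{Step 2: the variance.} Let $v_j$ be the conditional variance of $\eta_j$. Under \eqref{eq:shadow} we have $(\nabla\phi\cdot\nu)^2\le L^C/N$. So \eqref{eq:moments} gives $v_j=v(Z_j)+O(L^Cw^2/N)$.

For $j\ge m$, subtract from $v(Z_j)$ its conditional mean given the walk up to time $j-m$. The differences form a martingale along each residue class modulo $m$. Their partial sums are therefore at most $L^Cw^2\sqrt N$ w.o.p. By Lemma~\ref{lem:var} and \eqref{eq:shadow}, the subtracted mean is $(u_{j+1}-u_j)a(x_j)(1+O(L^CN^{-1/2}))$. With \eqref{eq:clock}, we get w.o.p.
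\[
\Big|\sum_{j<J}A_{j+1}^2v_j-\big(S(x_0)^2-S_*^2\big)\Big|\le\chi:=L^C\sigma^2N^{-1/2}.
\]

\emph{Step 3: interpolation.} Define
\[
V_j=S(x_0)^2-S_*^2+\chi-\sum_{i<j}A_{i+1}^2v_i,\qquad F_j=\E_{\cN}\,\Theta\Big(\frac{M_j+\sqrt{V_j}\,\cN}{S_*}\Big).
\]
Freeze $F$ at the first time $j$ at which \eqref{eq:shadow} fails or $V_{j+1}<0$. Both conditions are determined at time $j$, and w.o.p.\ neither occurs. By Step 2 and \eqref{eq:lin}, w.o.p.\ $F_J$ equals $\Theta(R(Z_J))$ up to $L^C(N^{-1/2}+h/\sigma)$. Likewise, $F_0$ equals the Gaussian expectation in the statement up to that error.

As a function of $(M_j,V_j)$, $F_j$ solves the heat equation. Since $|\eta_j|/S_*\lesssim L/\sqrt N$, Taylor's formula gives
\[
F_{j+1}-F_j=\Delta_j+O(L^CN^{-3/2}),
\]
where $\Delta_j$ is a martingale difference with $|\Delta_j|\le L^CN^{-1/2}$.

\emph{Step 4: two copies.} Let $\tilde\Delta_j$ be the same quantity for a second walk on the same data. Given both paths up to time $j$, the variables $\Delta_j$ and $\tilde\Delta_j$ are centered. They are independent unless the walks meet at time $j$. Therefore
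\[
\E\Big(\E^X\sum_j\Delta_j\Big)^2=\sum_{i,j}\E\,\Delta_i\tilde\Delta_j=\sum_j\E\,\Delta_j\tilde\Delta_j\le\frac{L^C}{N}\,\E\,\#\{\text{meetings}\}\le L^CN^{-2\beta},
\]
by Lemma~\ref{lem:meet}. Hence $\E|\E^XF_J-F_0|\le L^CN^{-\beta}$, which completes the proof.
\end{proof}

\subsection{Correctness of the expansion}\label{app:main}

The error in Lemma~\ref{lem:block} is large for the short blocks near the pass. We compensate by showing that few walks are still undecided there.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:escape}, only starts with $|\phi(z)|\le L^B(\sigma(|z|\vee\sqrt h)+h)$ matter. Among these, the starts with $|z|^2\lesssim L^{B'}h$ or $\sigma(|z|)\lesssim L^{B'}h$ have total volume at most $L^Ch$, since $d\ge2$. From any other start, the first step leads to an active point and changes $R$ by at most $L^CN^{-1/2}$. This error is absorbed in \eqref{eq:total} below.

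Divide the rest of the walk into consecutive blocks. Block $i$ begins $N_i$ layers below the pass, where $N_{i+1}=\lceil N_i/2\rceil$. Put $r_i=\sqrt{N_ih}$, so that $r_0\asymp|z|$. Stop at the first block whose starting point is not active. There are $O(L)$ blocks. Let $P_i$ be the probability that the walk reaches the start of block $i$ without an earlier stop and has $|\phi|\le L^{B+1}\sigma(r_i)$ there.

\emph{Few walks remain undecided.} We claim that
\begin{equation}\label{eq:survive}
P_i\le L^C\,\frac{\sigma(r_i)}{\sigma(r_0)}\Big(\frac{r_i}{r_0}\Big)^{\rho}.
\end{equation}
Let $\Psi(x)=e^{-x^2/2}+L^{-1}(1+x^2)^{-1}$. The operator $u\mapsto u''+xu'+u$ annihilates $e^{-x^2/2}$. It maps $(1+x^2)^{-1}$ to $(6x^2-1-x^4)/(1+x^2)^3$, which is negative for $x^2\ge6$. Hence
\[
\Psi''+x\Psi'\le(-1+C/L)\Psi.
\]
The diffusion with generator $\frac12(u''+xu')$, started at $x$, has the law of $\alpha x+\sqrt{\alpha^2-1}\,\cN$ at time $2\log\alpha$. It follows that
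\[
\E\,\Psi\big(\alpha x+\sqrt{\alpha^2-1}\,\cN\big)\le(1+C/L)\,\Psi(x)/\alpha.
\]

On $\Sigma$ we have $|\nabla f|^2\le(2\mu+O(|x|))(f(0)-f)$ and $\Lambda=\lambda+O(|x|)$. So along the flow,
\[
\Lambda\ge-\frac\rho2\,\frac{d}{du}\log(f(0)-f)-O(|x|).
\]
Put $\cW(x)=S(x)(f(0)-f(x))^{\rho/2}\asymp\sigma(|x|)|x|^\rho$. Integrating over a block at scale $r$ gives
\[
1/\alpha\le e^{O(r)}\,\cW(x_J)/\cW(x_0).
\]

At an active point, $\Psi(R)\gtrsim L^{-2B-3}$. Choose $B'$ so large that the error in Lemma~\ref{lem:block} is at most $\Psi(R)/L$. By \eqref{eq:S} and \eqref{eq:shadow}, we can also ensure that $\cW(\pi z)/\cW(x_0)$ and $\cW(\pi Z_J)/\cW(x_J)$ are $1+O(1/L)$. Now kill the walk when \eqref{eq:shadow} fails, or when it would begin a block from an inactive point. The mean of $\Psi(R(Z))/\cW(\pi Z)$ then grows by a factor of at most $1+O(r_i+1/L)$ over block $i$. The product of these factors is bounded. Markov's inequality gives \eqref{eq:survive}.

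\emph{Summing the blocks.} Let $\hat C_+(z)$ be the membership of $z$ in the cluster on the positive side. Telescope $\Phi(R)$ over the blocks. Since $\E\,\Phi(\alpha x+\sqrt{\alpha^2-1}\,\cN)=\Phi(x)$, Lemma~\ref{lem:block} bounds each term. The data used in a block are independent of the path that leads to it. So block $i$ contributes at most
\[
L^CP_i\big(N_i^{-\beta}+h/\sigma(r_i)\big)
\]
to $\E|\hat C_+(z)-\Phi(R(z))|$.

It remains to compare $\Phi(R)$ at the stop with the final label. If the stop occurs because $|\phi|$ is large, their mean difference is negligible by Lemma~\ref{lem:escape}. Otherwise $N_i<L^{B'}$ or $\sigma(r_i)<L^{B'}h$. Then the trivial bound $P_i$ has the displayed form, with a larger $C$. By \eqref{eq:survive},
\begin{equation}\label{eq:total}
\sigma(r_0)\,\E\big|\hat C_+(z)-\Phi(R(z))\big|\le L^C\Big(h+\max_{\sqrt h\le r\le r_0}\sigma(r)\Big(\frac h{r^2}\Big)^{\beta}\Big(\frac r{r_0}\Big)^{\rho}\Big).
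\end{equation}

Let $\rho'=\min(\rho,1/(d+1))$. For $d\ge3$, the maximized expression is at most
\[
\eps\,r^{-1/(d+1)}(r/r_0)^{\rho'}\le\eps h^{-\theta}r_0^{-\rho'}.
\]
For $d=2$, it is at most $\eps h^{-1/4}r^{1/6}\lesssim\eps h^{-\theta}$.

\emph{From memberships to labels.} Suppose that $\phi(z)>0$; the other side is symmetric. If $z$ is mislabeled, then $\hat C_+(z)\le1/2$. For the starts under consideration, $\Phi(R(z))-1/2\ge L^{-C}\phi(z)/\sigma(r_0)$. So \eqref{eq:total} and Markov's inequality give
\[
\Pr(z\text{ is mislabeled})\le\min\Big(1,\ L^C\,\frac{h+\eps h^{-\theta}|\pi z|^{-\rho'}}{|\phi(z)|}\Big).
\]
Insert this in \eqref{eq:mecke}. Integration over $\phi$ costs one more logarithm. The function $|x|^{-\rho'}$ is integrable on $\Sigma$, since $\rho'<d-1$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The two halves are independent Poisson processes. We use the standard uniform bounds for kernel estimates (see~\cite{GG}), applied to the kernel and its derivatives. With probability $1-O(1/n)$,
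\[
\|\nabla^i(g-f)\|_\infty\lesssim(L/n)^{(6-i)/(d+12)},\qquad i=0,1,2.
\]
Since $5/(d+12)\ge1/d$ for $d\ge3$, condition \eqref{eq:g} holds. By convergence in $C^2$, the selected maxima of $g$ correspond one to one with the modes above the chosen value, and converge to them. So the cores satisfy the assumptions of Section~\ref{sec:model}. Apply Theorem~\ref{thm:main} to each half, conditionally on the other.
\end{proof}

\subsection{The lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix a patch of the boundary inside $K$ and away from the pass. Near this patch, $w\asymp\eps$ and $\tau\asymp h$. Consider the points $z$ over the patch with $0<\phi(z)\le c'\eps$ and $\gamma(z)\in[1/2,3/4]$, where $c'$ is a small constant. The levels of $g$ cross $\Sigma$ transversally, so these points have volume $\gtrsim c'\eps$.

Let $z'=z-2\phi(z)\nabla\phi(z)$ be the mirror image of $z$. It belongs to the other cluster. It lies in the same layer as $z$, since $\eps=o(h)$.

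In the flat process, the values $e(x)/w^2$ form a Poisson process whose intensity at $u$ is $\asymp u^{(d-1)/2}$ on bounded intervals. By Lemma~\ref{lem:step}, with probability at least $1/2$ the $t+1$ smallest values of $e$ on $X\cap U$ are at most $Cw^2$ and are at least $cw^2$ apart. These constants do not depend on $c'$. For every $x\in U$, the same lemma gives
\[
|x-z'|^2-|y-z'|^2=e(x)+2(x-y)\cdot(z-z')=e(x)+O\big(c'w\sqrt{e(x)}\big).
\]
For small $c'$, the points $z$ and $z'$ therefore have the same ordered list on this event. A list rule gives them the same label, so one of the two labels is wrong. The reflection has Jacobian of modulus $1+o(1)$, and \eqref{eq:mecke} yields $\Err\gtrsim\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $\sigma_1=\sigma(1)=\eps h^{-1/2}$. The upper bound follows from Lemma~\ref{lem:escape} and \eqref{eq:mecke}.

For the lower bound, define the continuous function
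\[
\Gamma(x)=\frac12\int_0^\infty A(u)\,\nabla^2\phi(\nu,\nu)(x(u))\,du,\qquad x\in\Sigma\setminus\{0\}.
\]
Its derivative along the flow is $\Lambda\Gamma-\frac12\nabla^2\phi(\nu,\nu)$. So $\Gamma$ cannot vanish identically near the curved point. After changing the sign of $\phi$ if necessary, $\Gamma\ge c>0$ on a patch inside $K$ and away from the pass.

Let $x=\pi z$ lie in this patch, and let $0<\phi(z)<\frac12(h\Gamma(x)+S(x))$. Follow the walk for the layers that the flow crosses in time $u^*=C_2\log L$, where $C_2$ is a large constant. Call the last foot $Y^*$. On this stretch the distance to the pass is at least $L^{-C}$, and all Gronwall factors are at most $L^C$. So the estimates in \eqref{eq:shadow} and in Steps 1 and 2 of Lemma~\ref{lem:block} apply, with relative errors $L^C\sqrt h$. They do not use $t\ge2$.

This time we keep the curvature term in \eqref{eq:second}. Since $g=f$, it shows that the term $O(\tau h)$ in \eqref{eq:phi} equals $-\frac12\tau h(\nabla^2\phi(\nu,\nu)+o(1))$. Hence w.o.p.
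\[
A(u^*)\phi(Y^*)=\phi(z)-h\Gamma(x)+\sum_jA_{j+1}\eta_j+o(h+\sigma_1).
\]
The sum has increments $o(\sigma_1)$ and predictable variance $(1+o(1))S(x)^2$. By the martingale central limit theorem, it is below $-S(x)$ with probability $\Phi(-1)-o(1)$.

On that event, $\phi(Y^*)\le-cL^{\lambda C_2}(h+\sigma_1)$, because $A(u^*)\asymp L^{-\lambda C_2}$. For large $C_2$, Lemma~\ref{lem:escape} then sends the walk to the negative side. With $t=1$ the walk determines the label, so $z$ is mislabeled. The starts considered have volume $\gtrsim h+\sigma_1$, which proves the bound. Finally, the minimum of $h+\sigma_1$ over $h$ has order $n^{-2/(3d+1)}$.
\end{proof}

\section{Limitations and Future Directions}\label{app:limits}

\begin{enumerate}[wide]
\item The results concern propagation from correctly clustered cores, on equally spaced layers of a smooth score, with rank weights. They do not cover FlowRank, its decile layers, the distance weights used in the experiments of~\cite{MBZ}, or data on curved submanifolds. The dimension is fixed, and we have run no experiments.

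\item Theorems~\ref{thm:main} and~\ref{thm:limit} match when $d\ge3$ and $\rho\ge1/(d+1)$. We have not proved that the planar rate $n^{-3/8}$ is sharp, or that the loss at flatter saddles is necessary. Junctions of boundaries are excluded from $K$.

\item Theorem~\ref{thm:limit} is a limit for list rules, and is not a minimax bound for modal clustering. A method that follows an estimated gradient from the coordinates of each point is not subject to it.
\end{enumerate}

\end{document}
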